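\documentclass[twoside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cX{{\mathcal X}}
\def\es{{\mathsf e}}
\def\spec{\operatorname{sp}}

\begin{document}
\title{Sharp entropy estimates for encoding data sets and algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Doctor, Mao and Mhaskar model data sets by analytic functions of $q$ variables, and algorithms by Lipschitz functionals of exponential type on these functions. Their main theorem bounds the logarithm of the $\epsilon$-entropy of all such pairs by $O(\log^q(1/\epsilon))$, and leaves the lower bound open. For every $q\ge2$ we find the exact asymptotics, including the constant, under both of their descriptions of exponential type. If the type is imposed by a growth condition, the exponent is $(q+1)/2$ in place of $q$. If it is imposed through Chebyshev expansions, as in their theorem, there is an explicit critical type. Above it, the true order is $\log^q(1/\epsilon)\log\log\log(1/\epsilon)/\log\log(1/\epsilon)$. At or below it, which includes the type they chose, only the zero functional remains.
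\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A learning algorithm can be described by the map that assigns to each data distribution a number, such as accuracy or cost. Doctor, Mao and Mhaskar \cite{DMM} proposed to compare data sets and algorithms on this basis, by laying a finite grid over all pairs consisting of a distribution and such a map. The logarithm of the size of the smallest grid of mesh $\epsilon$ is the metric entropy $H_\epsilon$. It is the length of the shortest code that identifies a pair to within $\epsilon$.

In their model, the data sets form a class $\cA_\rho$ of analytic functions on $[-1,1]^q$, whose Chebyshev components of degree $\ell$ have norm at most $\rho^\ell$. The algorithms are $1$-Lipschitz functionals on $\cA_\rho$ that have exponential type $c\rho^{-\ell}$ in each coefficient of degree $\ell$. The type can be imposed in two ways. A bound on the growth of the functional gives a class that we call $\cE_c$. A bound on its Chebyshev expansion gives a class $\cF_c$. Put
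$$
L=\frac{\log(1/\epsilon)}{\log(1/\rho)},\qquad c_0=\frac1{2\pi e^{3/2}}.
$$
The main theorem of that paper \cite[Theorem~3.4]{DMM} is an explicit form of the estimate
\begin{equation}\label{eq:old}
\log H_\epsilon(\cF_{c_0}\times\cA_\rho)=O(L^q).
\end{equation}
The Lipschitz condition prevented the authors from proving a lower bound \cite[Remark~3.1]{DMM}. We know of no later lower bound, or improvement of \eqref{eq:old}.

We determine the asymptotics for both classes, for every $c>0$ and $q\ge2$. For the growth condition,
\begin{equation}\label{eq:newE}
\log H_\epsilon(\cE_c\times\cA_\rho)\sim\frac{4c}{\kappa(q+1)\sqrt{(q-1)!}}\,L^{(q+1)/2},
\qquad \kappa=\max_{s>0}\frac{\log(1+s^2)}{2s}\approx0.4024 .
\end{equation}
For the Chebyshev condition there is an explicit increasing function $\Phi$, vanishing at $c_*\approx0.0372$, such that
\begin{equation}\label{eq:newF}
\log H_\epsilon(\cF_c\times\cA_\rho)\sim\frac{2\Phi(c)}{(q-1)\,q!}\,\frac{L^q\log\log L}{\log L},\qquad c>c_*.
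\end{equation}
For $c\le c_*$ we show that $\cF_c=\{0\}$. Since $c_0\approx0.0355$, the class in \eqref{eq:old} is itself degenerate, and this is why we treat all values of $c$. The class $\cE_c$ needs a separate argument, because the estimate in \cite{DMM} that links the two conditions fails in high dimension (Appendix~\ref{app}). For $q=1$ we find the order of the left side of \eqref{eq:newE}, but not the constant.

The entropy of analytic and entire functions of a fixed number of variables goes back to Kolmogorov and Tikhomirov \cite{KT}; recent work includes \cite{AB,BN,Fin}. Here the number of relevant variables grows as $\epsilon\to0$, and the answer is decided by the dependence on that number. In infinite dimensions, Lanthaler \cite{Lan} gives entropy lower bounds for all Lipschitz functionals, and \cite{KLM} treats the data complexity of finitely differentiable ones. Hoang, Wang and Zech \cite{HWZ} obtain nearly matching powers of $1/\epsilon$ for the entropy of holomorphic functionals on cubes with algebraically decaying sides. In their setting, holomorphy itself makes the later coordinates less important. In ours, the type condition is symmetric in the normalized coordinates, and only the Lipschitz condition distinguishes between them.

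Several of our tools are known. Counting the corrections of a perceptron to bound a covering number is the method of Zhang \cite{Zh}. Our lower bounds use random polynomials in the manner of Kahane, Salem and Zygmund \cite{Kah}; sparse multi-affine polynomials of this kind are studied in \cite{GMS}. Lemma~\ref{lem:pad} combines symmetrization, as in \cite{MP}, with Lagrange extrapolation. The new steps are a choice of Hilbert norm, based on sparse random vectors, for which the perceptron bound is asymptotically exact, the random peak functions that match the upper bounds, and the analysis of $\cF_c$.

Section~\ref{sec:basic} fixes the notation, and Section~\ref{sec:main} defines the classes and states the theorems. Section~\ref{sec:comp} describes an encoder that attains \eqref{eq:newE}. The proofs occupy Section~\ref{sec:proofs}. The appendix compares the two classes of functionals.

\section{Basic concepts}\label{sec:basic}

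This section collects notation (Section~\ref{sec:notation}) and standard facts on entropy (Section~\ref{sec:entropy}) and Chebyshev polynomials (Section~\ref{sec:cheb}).

\subsection{Multivariate notation}\label{sec:notation}
We write $|z|_p$ for the $\ell^p$ norm of a vector. The expressions $|z|$, $z^2$ and $zw$ are formed coordinatewise, and $z^\alpha=\prod_jz_j^{\alpha_j}$ for a multi-index $\alpha$. The elementary symmetric polynomials are $\es_m(z)=\sum_{|S|=m}\prod_{j\in S}z_j$. Logarithms are natural. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between two positive constants. The parameters $q\ge1$, $\rho\in(0,1)$ and $c>0$ are fixed, and implied constants may depend on them.

\subsection{Entropy and separated sets}\label{sec:entropy}
For a subset $Y$ of a normed space, $H_\epsilon(Y)$ is the logarithm of the least number of closed balls of radius $\epsilon$ that cover $Y$. The centers of such a cover form an $\epsilon$-net. If $Y$ contains $\mathfrak M$ points at mutual distances greater than $2\epsilon$, then $H_\epsilon(Y)\ge\log\mathfrak M$. We also use the \emph{volume bound}: a subset of a ball of radius $r$ in a real $D$-dimensional normed space has a $\delta$-net consisting of at most $(1+2r/\delta)^D$ of its own points.

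\subsection{Chebyshev polynomials}\label{sec:cheb}
Let $T_k(\cos\theta)=\cos k\theta$ and $T_\alpha(x)=\prod_jT_{\alpha_j}(x_j)$. On a cube $[-1,1]^D$, the space $L^2$ refers to the product $\mu$ of the measures $dx/(\pi\sqrt{1-x^2})$. We write $\hat f(\alpha)$ for the coefficients of $f$ in the orthonormal basis $T_\alpha/\|T_\alpha\|_{L^2}$, and $S_N$ for the orthogonal projection onto the span of the $T_\alpha$ with $|\alpha|_1=N$.

For a polynomial $P=\sum\gamma_\alpha T_\alpha$, put
$$
\|P\|_*=\sum|\gamma_\alpha|,\qquad \spec(P)=\{|\alpha|_1:\gamma_\alpha\ne0\}.
$$
Then $\|S_NP\|_\infty\le\|P\|_*$ on the cube, and $S_NP=0$ unless $N$ is in the spectrum $\spec(P)$. When polynomials in disjoint sets of variables are multiplied, their norms multiply and their spectra add. Since $2xT_k=T_{k+1}+T_{|k-1|}$, multiplication by a monomial $x^\alpha$ does not increase $\|\cdot\|_*$, and each point of the new spectrum is within $|\alpha|_1$ of the old spectrum.

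Finally, Bernstein's inequality for a univariate polynomial $p$ of degree at most $D$ gives
\begin{equation}\label{eq:bern}
|p(\zeta)|\le\Big(|\zeta|+\sqrt{1+|\zeta|^2}\Big)^D\max_{[-1,1]}|p|\le e^{D|\zeta|}\max_{[-1,1]}|p|,\qquad\zeta\in\CC.
\end{equation}

\section{Main results}\label{sec:main}

Section~\ref{sec:data} introduces coordinates on the data sets. The two classes of algorithms and their entropies follow in Sections~\ref{sec:E} and~\ref{sec:F}.

\subsection{The space of analytic functions}\label{sec:data}
As in \cite{DMM}, let
$$
\cA_\rho=\{f:[-1,1]^q\to\RR:\ \|S_\ell f\|_{L^2}\le\rho^\ell,\ \ell=0,1,\dots\}.
$$
We use the numbers
\begin{equation}\label{eq:QW}
b_\ell=\binom{\ell+q-1}{q-1},\qquad Q_n=\sum_{\ell=0}^nb_\ell=\binom{n+q}q\sim\frac{n^q}{q!},\qquad
W_n=\sum_{\ell=0}^n\sqrt{b_\ell}\sim\frac{2n^{(q+1)/2}}{(q+1)\sqrt{(q-1)!}}.
\end{equation}
List the normalized coefficients $\rho^{-|\alpha|_1}\hat f(\alpha)$ in order of degree as $x=(x_1,x_2,\dots)$. The $b_\ell$ coordinates of degree $\ell$ form the $\ell$-th \emph{block} $x^{(\ell)}$. This identifies $\cA_\rho$, with its $L^2$ metric, with
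$$
K=\{x:\ |x^{(\ell)}|_2\le1\text{ for all }\ell\},\qquad d(x,y)^2=\sum_\ell\rho^{2\ell}|x^{(\ell)}-y^{(\ell)}|_2^2 .
$$
Let $\pi_n$ replace all blocks after the $n$-th by zero. We view $K_n=\pi_nK$ both as a subset of $K$ and as a product of Euclidean balls in $[-1,1]^{Q_n}$. The corresponding product of complex balls is $K_n^\CC\subset\CC^{Q_n}$.

Functionals $F:K\to\RR$ carry the supremum norm. The distance between two pairs $(F,f)$ is the sum of the distances between their components.

\subsection{Functionals defined by growth}\label{sec:E}

\begin{definition}
The class $\cE_c$ consists of the $1$-Lipschitz functionals $F:(K,d)\to\RR$ whose restriction to each $K_n$ extends to an entire function $F_n$ with
$$
|F_n(z)|\le e^{c|z|_1},\qquad z\in\CC^{Q_n}.
$$
\end{definition}

In the unnormalized coefficients, this is the growth condition of \cite[Theorem~A.2]{DMM} with type $v_j=c\rho^{-\ell}$ in block $\ell$. For $c=c_0$ this is the type used in \cite[Theorem~3.4]{DMM}.

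\begin{theorem}\label{thm:E}
Let $c>0$.
\begin{itemize}
\item[(a)] Let $0<\epsilon\le1$, and let $n\ge0$ satisfy
\begin{equation}\label{eq:n}
\rho^{n+1}\le\epsilon\sqrt{1-\rho^2}/16 .
\end{equation}
Then, for every $R>1$,
$$
H_\epsilon(\cE_c\times\cA_\rho)\le\frac{65\,Q_n\log(9\rho^{-n-1})}{\epsilon^2}
\exp\left(2W_n\sqrt{\frac{e^{2cR}-1}{R^2-1}}+\frac{n+1}{R^2-1}\right).
$$
\item[(b)] For every $q\ge1$, $\log H_\epsilon(\cE_c\times\cA_\rho)\asymp L^{(q+1)/2}$ as $\epsilon\to0$.
\item[(c)] For $q\ge2$, with $\kappa$ as in \eqref{eq:newE},
$$
\lim_{\epsilon\to0}\frac{\log H_\epsilon(\cE_c\times\cA_\rho)}{L^{(q+1)/2}}=\frac{4c}{\kappa(q+1)\sqrt{(q-1)!}}.
$$
\end{itemize}
\end{theorem}

For $c=c_0$ and $R=22$, the exponential factor in (a) is at most $e^{0.18W_n}$.

\subsection{Functionals defined by Chebyshev expansions}\label{sec:F}
Put
$$
\Lambda_n(N)=\left(\frac{2\pi N}{Q_n}\right)^{Q_n/2}\frac{(cQ_n)^N}{N!},\qquad N=0,1,\dots.
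$$

\begin{definition}
The class $\cF_c$ consists of the $1$-Lipschitz functionals $F:(K,d)\to\RR$ whose restriction to each $K_n$ extends to a continuous function $F_n$ on $[-1,1]^{Q_n}$ with $\|S_NF_n\|_\infty\le\Lambda_n(N)$ for all $N\ge0$.
\end{definition}

This is the class $\cF_{\tilde{\mathbf v}}$ of \cite[Section~3.4]{DMM}, with $v_j=c\rho^{-\ell}$ in block $\ell$. Since $\Lambda_n$ is summable, the series $F_n=\sum_NS_NF_n$ converges uniformly. Define $t=t(c)>0$ and $\Phi(c)$ by
\begin{equation}\label{eq:Phi}
te^{-1/(2t)}=c,\qquad \Phi(c)=t-\tfrac12+\tfrac12\log(2\pi t).
\end{equation}
Both are strictly increasing in $c$, and $\Phi$ has a unique zero $c_*$.

\begin{theorem}\label{thm:F}
Let $c>0$.
\begin{itemize}
\item[(a)] If $q=1$ or $c\le c_*$, then $\cF_c=\{0\}$, and so $H_\epsilon(\cF_c\times\cA_\rho)=H_\epsilon(\cA_\rho)$. This applies to $c=c_0$.
\item[(b)] If $q\ge2$ and $c>c_*$, then
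$$
\lim_{\epsilon\to0}\frac{\log L}{L^q\log\log L}\,\log H_\epsilon(\cF_c\times\cA_\rho)=\frac{2\Phi(c)}{(q-1)\,q!}.
$$
\end{itemize}
\end{theorem}

\begin{rem}\label{rem:alone}
In case (a), the entropy is asymptotic to $\log(1/\rho)L^{q+1}/(q+1)!$ by \cite[Theorem~3.2(c)]{DMM}. In all other cases the algorithms dominate: the proofs of Theorems~\ref{thm:E} and~\ref{thm:F}(b) give the same statements for $H_\epsilon(\cE_c)$ and $H_\epsilon(\cF_c)$.
\end{rem}

\section{Computational issues}\label{sec:comp}

\subsection{A net for the data sets}\label{sec:net}
Let $n$ satisfy \eqref{eq:n}, and put $\delta_n=\rho^{n+1}/\sqrt{1-\rho^2}$. Then $d(x,\pi_nx)\le\delta_n\le\epsilon/16$ on $K$. Also, $K_n$ lies in a $Q_n$-dimensional $d$-ball of radius $1/\sqrt{1-\rho^2}$. The volume bound with $\delta=\delta_n$ therefore gives an $\epsilon/8$-net $\cX\subset K_n$ for $K$ with
\begin{equation}\label{eq:X}
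|\cX|\le(3\rho^{-n-1})^{Q_n}.
\end{equation}
If a class $\cG$ of functionals is a union of $\mathfrak N$ sets of diameter at most $\epsilon/2$, it follows that
\begin{equation}\label{eq:product}
H_\epsilon(\cG)\le H_\epsilon(\cG\times\cA_\rho)\le\log\mathfrak N+\log|\cX|.
\end{equation}

\subsection{Encoding an algorithm from its values}\label{sec:encoder}
Let $\nu_1,\dots,\nu_{Q_n}$ be rotation invariant, compactly supported probability measures on $\CC$ with positive moments $\omega_{j,k}=\int|z|^{2k}d\nu_j$, where $\omega_{j,0}=1$. Put
\begin{equation}\label{eq:AB}
\mathcal K(x,y)=\prod_j\sum_{k\ge0}\frac{(x_jy_j)^k}{\omega_{j,k}},\qquad
A=\prod_j\int e^{2c|z|}d\nu_j(z),\qquad B=\sup_{x\in K_n}\mathcal K(x,x),
\end{equation}
and assume $B<\infty$. To encode $F\in\cE_c$, start with $G=0$. As long as some $x\in\cX$ has $|F(x)-G(x)|>\epsilon/8$, record $x$ and the sign $s$ of $F(x)-G(x)$, and replace $G$ by
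$$
G+\frac{s\epsilon}{8B}\,\mathcal K(x,\cdot).
$$
The code is the recorded list. The procedure uses only the values of $F$ on $\cX$, and we show in Lemma~\ref{lem:encoder} that it stops after at most $64AB/\epsilon^2$ steps. The measures that make $AB$ small put almost all their mass at the origin, leaving about $\sqrt{b_\ell}$ nonzero coordinates in block $\ell$.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:ineq} contains elementary inequalities, and Section~\ref{sec:peaks} contains a construction common to both lower bounds. Theorem~\ref{thm:E} is proved in Sections~\ref{sec:Eup} and~\ref{sec:Elow}, and Theorem~\ref{thm:F} in Sections~\ref{sec:Fzero}--\ref{sec:Flow}. We abbreviate $Q=Q_n$, $W=W_n$ and $\Phi=\Phi(c)$.

In the asymptotic upper bounds, $n$ is the least integer satisfying \eqref{eq:n}. In the lower bounds, it is the largest integer with
\begin{equation}\label{eq:nlow}
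\rho^nQ_n^{-4}\ge\epsilon .
\end{equation}
In both cases $n\sim L$ as $\epsilon\to0$.

\subsection{Combinatorial inequalities}\label{sec:ineq}

\begin{lemma}\label{lem:sym}
Let $u\in[0,\infty)^Q$ and $1\le m\le Q$. Then
\begin{itemize}
\item[(a)] $\es_m(u)\le\binom Qm(|u|_1/Q)^m\le|u|_1^m/m!$;
\item[(b)] $\es_m(u^2)\le(e\kappa|u|_1/m)^{2m}$;
\item[(c)] $m!\,\es_m(u)\ge(|u|_1-\sqrt m\,|u|_2)^m$, provided that $|u|_1\ge\sqrt m\,|u|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Maclaurin's inequality. For (b), assume $u\ne0$ and take $s=m/(\kappa|u|_1)$ in
$$
s^{2m}\es_m(u^2)\le\prod_j(1+s^2u_j^2)\le e^{2\kappa s|u|_1}.
$$
For (c), write $m!\,\es_m(u)$ as the sum of $u_{j_1}\cdots u_{j_m}$ over distinct indices, and sum over $j_m,j_{m-1},\dots,j_1$ in turn. Each sum omits fewer than $m$ coordinates, whose total is at most $\sqrt m\,|u|_2$.
\end{proof}

\begin{lemma}\label{lem:env}
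With $t$ as in \eqref{eq:Phi},
\begin{equation}\label{eq:poisson}
\Lambda_n(N)\le e^{\Phi Q}\,e^{-tQ}\frac{(tQ)^N}{N!},\qquad\text{and hence}\qquad\sum_N\Lambda_n(N)\le e^{\Phi Q}.
\end{equation}
If $n\to\infty$ and $N/Q\to t$, then $Q^{-1}\log\Lambda_n(N)\to\Phi$.
\end{lemma}

\begin{proof}
The inequality $u\le e^{u-1}$ at $u=N/(tQ)$ gives $(2\pi N/Q)^{Q/2}\le(2\pi t/e)^{Q/2}e^{N/(2t)}$. Now use $ce^{1/(2t)}=t$ and $(2\pi t/e)^{1/2}=e^{\Phi-t}$. By Stirling's formula, the limit in the last assertion is $\frac12\log(2\pi t)+t\log(ec/t)=\Phi$.
\end{proof}

\subsection{Sums of random peak functions}\label{sec:peaks}
The next lemma is how we meet the Lipschitz condition. It produces many separated polynomials whose size exceeds their separation only by a power of $Q$.

\begin{lemma}\label{lem:peaks}
Let $1\le m\le Q$ and $M\ge1$ be integers, and let $\Omega$ be the closed unit ball of a complex norm on $\CC^Q$. Let $(g,y)$ be a random pair taking finitely many values, where $g$ is a real homogeneous polynomial of degree $m$ in $Q$ variables, $y\in K_n$, and $g(y)=1$. Suppose that
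\begin{equation}\label{eq:peaks}
|g(z)|\le1,\qquad \EE|g(z)|^2\le\frac1{128M}\qquad\text{for all }z\in\Omega\cup K_n^\CC.
\end{equation}
Then there are at least $\frac12e^{M/8}$ polynomials $P$, each a signed sum of $M$ values of $g$, such that
\begin{itemize}
\item[(i)] $|P|\le40Q^2$ on $\Omega\cup K_n^\CC$;
\item[(ii)] $P\circ\pi_n$ has Lipschitz constant at most $110Q^3\rho^{-n}$ on $(K,d)$;
\item[(iii)] any two of them differ by at least $1$ at some point of $K_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider any complex norm on $\CC^Q$, and let $\|P\|$ be the maximum modulus on its unit ball of a homogeneous polynomial $P$ of degree $m$. Cauchy's estimate on discs of radius $1/m$, with $(1+1/m)^m\le e$, gives
\begin{equation}\label{eq:cauchy}
|P(z)-P(z')|\le em\|P\|\,\|z-z'\|,\qquad \|z\|,\|z'\|\le1.
\end{equation}
So $\|P\|$ is at most twice the maximum of $|P|$ on a $1/(2em)$-net in the ball. There is such a net with at most $(1+4em)^{2Q}\le(12Q)^{2Q}$ points. Fix one for $\Omega$ and one for $K_n^\CC$. The norm whose unit ball is $K_n^\CC$ satisfies $\|\pi_nx-\pi_nx'\|\le\rho^{-n}d(x,x')$, so (ii) follows from (i) and \eqref{eq:cauchy}.

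Take independent copies $(g_i,y_i)$ of $(g,y)$ and independent uniform signs $s_i$, $1\le i\le M$, and put $P=\sum_is_ig_i$. Let $z\in\Omega\cup K_n^\CC$. Since $\cosh u\le1+u^2$ for $|u|\le1$, we have
$$
\EE e^{\pm\operatorname{Re}P(z)}\le(1+\EE|g(z)|^2)^M\le e,
$$
and likewise for the imaginary part. Thus $\PP(|P(z)|>20Q^2)\le4e^{1-10Q^2}$. Summing over both nets, we find that (i) fails with probability at most $8(12Q)^{2Q}e^{1-10Q^2}\le1/4$.

Call an index $k$ \emph{bad} if $|P(y_k)-s_k|>1/2$. The variable $P(y_k)-s_k=\sum_{i\ne k}s_ig_i(y_k)$ has second moment at most $1/128$, so $k$ is bad with probability at most $1/32$. By Markov's inequality, there are more than $M/8$ bad indices with probability at most $1/4$.

We can therefore fix the pairs $(g_i,y_i)$ so that at least $2^{M-1}$ sign vectors give a polynomial that satisfies (i) and has at most $M/8$ bad indices. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ sign vectors. A greedy selection thus gives at least $\frac12e^{M/8}$ of our vectors, any two of which differ in more than $M/4$ places. One of these places, say $k$, is bad for neither vector, and the two polynomials differ by at least $1$ at $y_k$.
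\end{proof}

\subsection{Proof of Theorem~\ref{thm:E}: upper bounds}\label{sec:Eup}

\begin{lemma}\label{lem:encoder}
Let $0<\epsilon\le1$. The procedure of Section~\ref{sec:encoder} stops after at most $64AB/\epsilon^2$ steps, and
$$
H_\epsilon(\cE_c\times\cA_\rho)\le65\,\epsilon^{-2}AB\,Q\log(9\rho^{-n-1}).
$$
\end{lemma}

\begin{proof}
Let $F\in\cE_c$ and $F_n=\sum a_\alpha z^\alpha$. The $a_\alpha$ are real, since $F_n$ is real on $K_n$. Put $\omega_\alpha=\prod_j\omega_{j,\alpha_j}$, and define the sequences
$$
w_F=(a_\alpha\sqrt{\omega_\alpha})_\alpha,\qquad u_x=(x^\alpha/\sqrt{\omega_\alpha})_\alpha,\quad x\in K_n.
$$
The monomials are orthogonal with respect to $\nu=\bigotimes_j\nu_j$, so $|w_F|_2^2=\int|F_n|^2d\nu\le A$. Moreover, $F(x)=\langle w_F,u_x\rangle$, $\mathcal K(x,y)=\langle u_x,u_y\rangle$ and $|u_x|_2^2\le B$.

Let $\gamma=\epsilon/8$. At each stage $G(y)=\langle w,u_y\rangle$, where $w=0$ initially and a step replaces $w$ by $w+s\gamma u_x/B$. Such a step lowers $|w_F-w|_2^2$ by at least $2\gamma^2/B-\gamma^2/B=\gamma^2/B$. So there are at most $AB/\gamma^2$ steps, and at most $(2|\cX|+1)^{AB/\gamma^2}$ codes. Two functionals with the same code differ by at most $\epsilon/4$ on $\cX$. Being $1$-Lipschitz, they differ by at most $\epsilon/2$ on $K$. Since $A,B\ge1$, the estimate follows from \eqref{eq:X} and \eqref{eq:product}.
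\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $\sigma_R$ be the uniform probability measure on $|z|=R$, so that $\sigma_0$ is the point mass at $0$. For part (a), and $j$ in block $\ell$, take
$$
\nu_j=(1-p_\ell)\sigma_0+p_\ell\sigma_R,\qquad p_\ell^{-1}=1+\sqrt{b_\ell(e^{2cR}-1)(R^2-1)}.
$$
The $j$-th factor of $A$ is $1+p_\ell(e^{2cR}-1)$, and that of $\mathcal K(x,x)$ is $1+x_j^2/(p_\ell(R^2-x_j^2))$. Since $|x^{(\ell)}|_2\le1$,
$$
\log(AB)\le\sum_{\ell=0}^n\left(b_\ell p_\ell(e^{2cR}-1)+\frac1{p_\ell(R^2-1)}\right)
\le2W\sqrt{\frac{e^{2cR}-1}{R^2-1}}+\frac{n+1}{R^2-1}.
$$
Lemma~\ref{lem:encoder} now gives (a). Taking $R=2$ gives the upper bound in (b).

For (c), fix $R>0$ and $0<\eta<\min(R,1)$, and take
$$
\nu_j=(1-p_\ell-Q^{-1})\sigma_0+p_\ell\sigma_R+Q^{-1}\sigma_2,\qquad p_\ell^{-1}=2+\sqrt{b_\ell(e^{2cR}-1)(R^2-\eta^2)}.
$$
Then $\log A\le\sum_\ell b_\ell p_\ell(e^{2cR}-1)+e^{4c}$. Let $x\in K_n$. If $|x_j|\le\eta$, the $j$-th factor of $\mathcal K(x,x)$ is at most $1+x_j^2/(p_\ell(R^2-\eta^2))$. There are at most $(n+1)/\eta^2$ other factors, and each is at most $1+Q\sum_{k\ge1}4^{-k}\le1+Q$. Hence
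$$
\log(AB)\le2W\sqrt{\frac{e^{2cR}-1}{R^2-\eta^2}}+O(n\log n).
$$
For $q\ge2$ we have $n\log n=o(W)$, and also $\log(1/\epsilon)=O(n)$. Applying Lemma~\ref{lem:encoder} and then letting $\eta\to0$, we obtain
$$
\limsup_{\epsilon\to0}\frac{\log H_\epsilon(\cE_c\times\cA_\rho)}W\le\frac{2\sqrt{e^{2cR}-1}}R=\frac{4cs}{\log(1+s^2)},\qquad s=\sqrt{e^{2cR}-1}.
$$
The minimum over $s>0$ is $2c/\kappa$. By \eqref{eq:QW}, this is the upper bound in (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:E}: lower bounds}\label{sec:Elow}

\begin{proof}
Let $\epsilon$ be small, choose $n$ by \eqref{eq:nlow}, and put
$$
m=\begin{cases}\lfloor cW/\kappa\rfloor,&q\ge2,\\ \lfloor\min(c,1/16)\,W\rfloor,&q=1,\end{cases}
\qquad V=W-\sqrt{m(n+1)}.
$$
If $q\ge2$, then $n=o(W)$ and $W=o(Q)$, so $V\sim W$. If $q=1$, then $W=Q=n+1$ and $V\ge3W/4$. In both cases $1\le m\le Q$.

Let $E$ be the maximum of $\es_m$ on $K_n$, attained at $y^*$. Apply Lemma~\ref{lem:sym}(c) to the point whose coordinates in block $\ell$ all equal $b_\ell^{-1/2}$. This gives $E\ge V^m/m!$. For $\xi$ uniform on $\{-1,1\}^Q$, define
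$$
g(z)=\es_m(\xi z)/E,\qquad y=\xi y^*,\qquad \Omega=\{z\in\CC^Q:|z|_1\le m/(ec)\}.
$$
Then $g(y)=1$ and $|g(z)|\le\es_m(|z|)/E$. By orthogonality of the products of distinct signs, $\EE|g(z)|^2=\es_m(|z|^2)/E^2$. Parts (a) and (b) of Lemma~\ref{lem:sym} give
\begin{align*}
|g(z)|&\le1,& \EE|g(z)|^2&\le\left(\frac{m(n+1)}{V^2}\right)^m,&& z\in K_n^\CC,\\
|g(z)|&\le\left(\frac m{ecV}\right)^m,& \EE|g(z)|^2&\le\left(\frac{\kappa\,(m!)^{1/m}}{cV}\right)^{2m},&& z\in\Omega.
\end{align*}

Suppose $q\ge2$. The three quantities in parentheses tend to $0$, $1/(e\kappa)$ and $1/e$, respectively. Also $e\kappa\ge e(\log5)/4>1$. So \eqref{eq:peaks} holds for some $M$ with
$$
\log M\sim2m\sim2cW/\kappa.
$$
Suppose $q=1$. Then $m(n+1)/V^2\le1/9$ and $m/(ecV)\le4/(3e)<1/2$. So \eqref{eq:peaks} holds with $M=\lfloor4^m/128\rfloor$, and $\log M\asymp n$.

For each polynomial $P$ given by Lemma~\ref{lem:peaks}, put $F=\delta P\circ\pi_n$ with $\delta=\rho^n/(110Q^3)$. It is $1$-Lipschitz by (ii). By (i), $|\delta P|\le1$ on $\Omega$. Homogeneity and the inequality $eu\le e^u$ then give
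$$
|\delta P(z)|\le(ec|z|_1/m)^m\le e^{c|z|_1},\qquad z\in\CC^Q.
$$
This bound persists when variables are set to zero or unused variables are added, so $F\in\cE_c$. By (iii) and \eqref{eq:nlow}, these functionals have mutual distances at least $\delta>2\epsilon$. Thus $H_\epsilon(\cE_c)\ge M/8-\log2$, which proves the lower bounds in (b) and (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:F}(a)}\label{sec:Fzero}

\begin{proof}
Let $F\in\cF_c$.

\emph{The case $q=1$.} Here $K_n$ is the whole cube, and $K$ is the infinite cube with its product topology. For each finitely supported $\alpha$,
$$
\left|\int_KFT_\alpha\,d\mu\right|=\lim_{n\to\infty}\left|\int_{K_n}F_nT_\alpha\,d\mu\right|\le\lim_{n\to\infty}\Lambda_n(|\alpha|_1)=0 .
$$
Polynomials are dense in $C(K)$ and $\mu$ has full support, so $F=0$.

\emph{The case $c\le c_*$.} Now $\Phi\le0$, so $|F_n|\le1$ on the cube by \eqref{eq:poisson}. Fix $k$, and fix $x\in K_k$ with all blocks of norm less than $1$. Such points are dense in $K$, so it suffices to show that $F(x)=0$. Fix $\lambda>0$. For $n>k$, put $s=\lambda/Q$ and
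$$
X_j=\cos(\arccos x_j+sZ_j),\qquad1\le j\le Q,
$$
where the $Z_j$ are independent standard Cauchy variables. Then $\EE T_\alpha(X)=e^{-s|\alpha|_1}T_\alpha(x)$, and \eqref{eq:poisson} gives
\begin{equation}\label{eq:smooth}
|\EE F_n(X)|\le\sum_Ne^{-sN}\Lambda_n(N)\le\exp\big(-tQ(1-e^{-s})\big)\longrightarrow e^{-t\lambda}.
\end{equation}

We claim that $\PP(X\in K_n)\to1$. The blocks $X^{(\ell)}$ with $\ell\le k$ converge in probability to $x^{(\ell)}$, so they lie in their unit balls with probability tending to $1$. In the remaining blocks $X_j^2=\sin^2(sZ_j)$, and $\EE X_j^2=(1-e^{-2s})/2\le s$. The density of $sZ_j$ at $u$ is at most $s/u^2$. Hence, for $0<\eta\le1/2$,
$$
\PP(X_j^2>1-\eta)\le s\psi(\eta),\qquad\psi(\eta)=\int_{\{\cos^2u<\eta\}}\frac{du}{u^2},
$$
and $\psi(\eta)\to0$ as $\eta\to0$ by dominated convergence. If a block has norm greater than $1$, then either it contains an index with $X_j^2>1-\eta$, or the sum $\sum_{i\ne j}X_i^2X_j^2$ over that block exceeds $\eta$. The probability that this happens for some $\ell>k$ is at most
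$$
\sum_{\ell=0}^n\left(b_\ell s\psi(\eta)+\frac{b_\ell^2s^2}\eta\right)\le\lambda\psi(\eta)+\frac{\lambda^2b_n}{\eta Q}.
$$
Since $b_n/Q=q/(n+q)$, the claim follows on letting $n\to\infty$ and then $\eta\to0$.

Furthermore, $\EE\,d(X,x)^2\le\EE\min(4,s^2Z_1^2)\sum_\ell b_\ell\rho^{2\ell}\to0$. As $|F_n|\le1$ and $F$ is Lipschitz, we conclude that $\EE F_n(X)\to F(x)$. By \eqref{eq:smooth}, $|F(x)|\le e^{-t\lambda}$ for every $\lambda>0$. Hence $F(x)=0$.

\emph{The value $c_0$.} For $c=c_0$, the first equation in \eqref{eq:Phi} reads $\log(2\pi t)=1/(2t)-3/2$. Therefore $\Phi(c_0)=(4t-1)(t-1)/(4t)$. Since $\pi<2\sqrt e$, we have $e^{-2}/4<c_0<e^{-1/2}$, which means that $1/4<t<1$. So $\Phi(c_0)<0$ and $c_0<c_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:F}(b): upper bound}\label{sec:Fup}
Almost all coordinates of a point of $K_n$ are small, and in those coordinates a polynomial of low degree suffices.

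\begin{proof}
Let $F\in\cF_c$, $a=\Phi+2t+1$, and $G=\sum_{N\le aQ}S_NF_n$. By \eqref{eq:poisson}, on the cube we have $|G|\le e^{\Phi Q}$ and
$$
|F_n-G|\le e^{-aQ}\sum_Ne^N\Lambda_n(N)\le e^{(\Phi+(e-1)t-a)Q}\le e^{-Q}.
$$
Fix $\theta>2\Phi/(q-1)$, and put
$$
m=\left\lfloor\frac{\theta Q}{\log n}\right\rfloor,\qquad r=\left\lceil\frac Q{(\log n)^2}\right\rceil,\qquad\eta=\sqrt{\frac{n+1}r}=n^{-(q-1)/2+o(1)}.
$$
As $|x|_2^2\le n+1$ on $K_n$, each $x\in K_n$ has at most $r$ coordinates of modulus greater than $\eta$. So we can partition $K_n$ into pieces $D_J$, indexed by the $r$-element sets $J\subset\{1,\dots,Q\}$, such that $|x_j|\le\eta$ whenever $x\in D_J$ and $j\notin J$. The partition does not depend on $F$.

Let $G_J$ be the sum of those terms in the monomial expansion of $G$ that have total degree at most $m$ in the variables outside $J$. For $x\in D_J$, the polynomial
$$
p(\zeta)=G(x_J,\zeta x_{J^c}/\eta)=\sum_kp_k\zeta^k
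$$
has degree at most $aQ$, and is bounded by $e^{\Phi Q}$ on $[-1,1]$. By \eqref{eq:bern} and Cauchy's estimate on $|\zeta|=1/\log n$, we have $|p_k|\le e^{\Phi Q+aQ/\log n}(\log n)^k$. Thus, for large $n$,
$$
|G(x)-G_J(x)|\le\sum_{k>m}|p_k|\eta^k\le2e^{\Phi Q+aQ/\log n}(\eta\log n)^{m+1}=e^{(\Phi-\theta(q-1)/2+o(1))Q}.
$$
Here $\Phi-\theta(q-1)/2<0$, whereas $\log(1/\epsilon)=O(n)=o(Q)$. So both this error and $e^{-Q}$ are at most $\epsilon/32$ for small $\epsilon$, uniformly in $F$.

Since $|F-F\circ\pi_n|\le\epsilon/16$, the functional $F$ is within $\epsilon/8$ of the function on $K$ that equals $G_J(\pi_nx)$ when $\pi_nx\in D_J$. All these piecewise polynomials lie in one linear space, whose dimension $D$ satisfies
$$
D\le\binom Qr(aQ+1)^r\binom{Q+m}m,\qquad
\log D\le O\!\left(\frac Q{\log n}\right)+m\log\frac{e(Q+m)}m=(\theta+o(1))\frac{Q\log\log n}{\log n}.
$$
They are bounded by $e^{\Phi Q}+1$. The volume bound gives them an $\epsilon/8$-net with $e^{O(DQ)}$ points, and this splits $\cF_c$ into as many sets of diameter at most $\epsilon/2$. By \eqref{eq:X} and \eqref{eq:product}, $\log H_\epsilon(\cF_c\times\cA_\rho)\le\log D+O(\log n)$. Now use \eqref{eq:QW}, and let $\theta$ decrease to $2\Phi/(q-1)$.
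\end{proof}

\subsection{Proof of Theorem~\ref{thm:F}(b): lower bound}\label{sec:Flow}
For fixed $N$, $\Lambda_k(N)\to0$ as $k\to\infty$, so the polynomials of Lemma~\ref{lem:peaks} cannot be used as they stand. We multiply them by a functional that stays between $1/2$ and $2$ on $K$, but moves the spectrum in dimension $Q_k$ to the vicinity of $tQ_k$. Its factors come from the following lemma.

\begin{lemma}\label{lem:pad}
Let $t>0$. For all large $b$ there is a real polynomial $h_b$ in $b$ variables with $h_b(0)=1$ and
\begin{equation}\label{eq:flat}
|h_b(w)-1|\le\exp\left(-\tfrac12b\sqrt{\log b}\right),\qquad w\in\CC^b,\ |w|_2\le2,
\end{equation}
such that $\log\|h_b\|_*=o(b)$ and $\max_{N\in\spec(h_b)}|N-tb|=o(b)$ as $b\to\infty$.
\end{lemma}

\begin{proof}
Fix an integer $a>t$ divisible by $4$. Then $T_a$ is even and $T_a(0)=1$. Hence the vector $u=(T_a(w_j)-1)_{j=1}^b$ satisfies $|u|_1\le C$ whenever $|w|_2\le2$, where $C$ depends only on $a$. For integers $0\le s\le b$, put
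$$
U_s(w)=\binom bs^{-1}\sum_{|S|=s}\prod_{j\in S}T_a(w_j)=\sum_{k=0}^b\frac{\binom sk}{\binom bk}\,\es_k(u).
$$
The identity holds because a random $s$-element set contains a given $k$-element set with probability $\binom sk/\binom bk$. Clearly $\|U_s\|_*=1$ and $\spec(U_s)=\{as\}$.

Let $s_0=\lfloor tb/a\rfloor$ and $D=\lfloor b/\sqrt{\log b}\rfloor$, so that $s_0+D\le b$ for large $b$. The Lagrange weights
$$
\lambda_i=\prod_{0\le j\le D,\ j\ne i}\frac{s_0+j}{j-i},\qquad 0\le i\le D,
$$
satisfy $\sum_i\lambda_ip(s_0+i)=p(0)$ for every polynomial $p$ of degree at most $D$. Moreover,
$$
1\le\sum_i|\lambda_i|\le\sum_i\frac{b^D}{i!\,(D-i)!}=\frac{(2b)^D}{D!}\le\left(\frac{2eb}D\right)^D=e^{o(b)}.
$$
Thus $h_b=\sum_i\lambda_iU_{s_0+i}$ has the stated norm and spectrum, and $h_b(0)=\sum_i\lambda_i=1$. For $1\le k\le D$, the polynomial $s\mapsto\binom sk$ vanishes at $0$, so the terms $\es_k(u)$ cancel in $h_b$. By Lemma~\ref{lem:sym}(a), for $|w|_2\le2$,
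$$
|h_b(w)-1|\le e^{o(b)}\sum_{k>D}\frac{C^k}{k!}\le e^{o(b)}\frac{e^CC^{D+1}}{(D+1)!}=\exp\left(-(1+o(1))\,b\sqrt{\log b}\right).
$$
This proves \eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of the lower bound]
\emph{Step 1: the multiplier.} Apply Lemma~\ref{lem:pad} with $t=t(c)$. Since $q\ge2$, we have $b_\ell\ge\ell+1$. By \eqref{eq:flat} and Cauchy's estimate, there is $\ell_0\ge2$ such that, for $\ell\ge\ell_0$, both $|h_{b_\ell}-1|$ and $|\nabla h_{b_\ell}|_2$ are at most $(\rho/2)^\ell$ on the real unit ball. Define
$$
\Psi(x)=\prod_{\ell\ge\ell_0}h_{b_\ell}(x^{(\ell)}),\qquad x\in K.
$$
As $\sum_{\ell\ge\ell_0}2^{-\ell}\le1/2$, we have $1/2\le\Psi\le2$ and
$$
|\Psi(x)-\Psi(y)|\le2\sum_{\ell\ge\ell_0}(\rho/2)^\ell|x^{(\ell)}-y^{(\ell)}|_2\le d(x,y).
$$
Because $h_b(0)=1$, the restriction of $\Psi$ to $K_k$ is the polynomial $\Psi_k=\prod_{\ell_0\le\ell\le k}h_{b_\ell}(x^{(\ell)})$. Its factors involve disjoint variables. Summing the estimates of Lemma~\ref{lem:pad} over $\ell$ gives
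\begin{equation}\label{eq:Psi}
\log\|\Psi_k\|_*=o(Q_k),\qquad\max_{N\in\spec(\Psi_k)}|N-tQ_k|=o(Q_k),\qquad k\to\infty.
\end{equation}

\emph{Step 2: the peaks.} Fix $0<\theta<2\Phi/(q-1)$, let $\epsilon$ be small, and choose $n$ by \eqref{eq:nlow}. Put $\beta=\theta/\log n$, $m_\ell=\lfloor\beta b_\ell\rfloor$ and $m=\sum_{\ell\le n}m_\ell$. Then $m=\beta Q+O(n)\sim\beta Q$ and $m_n\ge1$. Form a random set $S$ by choosing $m_\ell$ distinct indices uniformly from each block $\ell\le n$, independently for different blocks. With the convention $0^0=1$, let
$$
g(z)=\Gamma\prod_{j\in S}z_j,\qquad\Gamma=\prod_{\ell\le n}m_\ell^{m_\ell/2}.
$$
Let $y_j=m_\ell^{-1/2}$ if $j\in S$ is in block $\ell$, and $y_j=0$ if $j\notin S$. Then $y\in K_n$ and $g(y)=1$. For $z\in K_n^\CC$, the inequality of the arithmetic and geometric means gives $|g(z)|\le1$. Lemma~\ref{lem:sym}(a), applied in each block, gives
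$$
\EE|g(z)|^2=\prod_{\ell\le n}m_\ell^{m_\ell}\binom{b_\ell}{m_\ell}^{-1}\es_{m_\ell}\big(|z^{(\ell)}|^2\big)\le\prod_{\ell\le n}\left(\frac{m_\ell}{b_\ell}\right)^{m_\ell}\le\beta^m.
$$
So Lemma~\ref{lem:peaks} applies with $\Omega=K_n^\CC$ and $M=\lfloor\beta^{-m}/128\rfloor$. We note that
\begin{equation}\label{eq:MG}
\log M\sim\theta\,\frac{Q\log\log n}{\log n}=o(Q),\qquad\log\Gamma\le\frac m2\log b_n=\left(\frac{\theta(q-1)}2+o(1)\right)Q.
\end{equation}
For each polynomial $P$ given by that lemma, put
$$
F=\delta\,(P\circ\pi_n)\,\Psi,\qquad\delta=\rho^n/(260Q^3).
$$
The Lipschitz constant of $F$ is at most $\delta(220Q^3\rho^{-n}+40Q^2)\le1$. These functionals have mutual distances at least $\delta/2$, which exceeds $2\epsilon$ by \eqref{eq:nlow}.

\emph{Step 3: membership in $\cF_c$.} If $k<n$, then $F$ vanishes on $K_k$, because every monomial of $P$ contains a variable from block $n$. We then take $F_k=0$. If $k\ge n$, we take $F_k=\delta P\Psi_k$. Fix $\Phi'$ with $\theta(q-1)/2<\Phi'<\Phi$. The polynomial $P$ is a sum of $M$ monomials of degree $m=o(Q_n)$, with coefficients $\pm\Gamma$. By Section~\ref{sec:cheb}, \eqref{eq:Psi} and \eqref{eq:MG}, for large $n$ and all $k\ge n$,
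$$
\|F_k\|_*\le M\Gamma\|\Psi_k\|_*\le e^{\Phi'Q_k}.
$$
For the same reasons, $N/Q_k\to t$ as $n\to\infty$, uniformly over $P$, $k\ge n$ and $N\in\spec(F_k)$. By Lemma~\ref{lem:env}, $\Lambda_k(N)\ge e^{\Phi'Q_k}$ for all these $k$ and $N$ once $n$ is large. Hence $\|S_NF_k\|_\infty\le\Lambda_k(N)$ for all $k$ and $N$, and $F\in\cF_c$.

It follows that $H_\epsilon(\cF_c)\ge M/8-\log2$. Use \eqref{eq:MG} and \eqref{eq:QW}, and let $\theta$ increase to $2\Phi/(q-1)$.
\end{proof}

\section{Conclusions}

For data in two or more variables, we have found the logarithm of the entropy of data sets and algorithms up to a factor $1+o(1)$, under either description of exponential type. In every such case it is of smaller order than the bound \eqref{eq:old}. Under the growth condition, an encoder that only evaluates the algorithm on a net of data sets attains this asymptotic. For $q=1$, Theorem~\ref{thm:E} places $H_\epsilon(\cE_c\times\cA_\rho)$ between two positive powers of $1/\epsilon$, and the exact power remains open.

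\appendix
\section{Growth and Chebyshev expansions}\label{app}

The definition of $\cF_c$ is motivated in \cite[Theorem~A.2]{DMM} by the assertion that $|G(z)|\le e^{c|z|_1}$ on $\CC^{Q_n}$ implies $\|S_NG\|_\infty\le2\Lambda_n(N)$. This fails for large $n$. Indeed, $G(z)=cz_1$ satisfies the hypothesis and has $\|S_1G\|_\infty=c$, whereas $\Lambda_n(1)\to0$. The argument there applies Stirling's formula to all entries of a multi-index, including the zero entries. In fact, the two classes are not comparable.

\begin{proposition}
Let $c,c',C>0$. Then $\cE_c\not\subset C\cF_{c'}$. If $q\ge2$ and $c'>c_*$, then also $\cF_{c'}\not\subset C\cE_c$.
\end{proposition}

\begin{proof}
Let $F\in\cF_{c'}$ and $x\in[-1,1]^{Q_n}$. By \eqref{eq:bern} and \eqref{eq:poisson}, the series $\sum_N(S_NF_n)(\zeta x)$ defines an entire function of $\zeta$. It equals $F(\zeta x)$ for small real $\zeta$, and $F_n(x)$ at $\zeta=1$. So if $F(x)=ax_1$ on $K$, then $F_n(x)=ax_1$ on the whole cube, and $|a|\le\Lambda_n(1)\to0$. Thus the functional $\min(c,1)x_1$, which belongs to $\cE_c$, is not in $C\cF_{c'}$.

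The second inclusion would give $H_{C\epsilon}(\cF_{c'})\le H_\epsilon(\cE_c)$. Since $(q+1)/2<q$, this contradicts Theorems~\ref{thm:E} and~\ref{thm:F}, in the form given in Remark~\ref{rem:alone}.
\end{proof}

\end{document}
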